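\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Lorenz-type quadratic embeddings of\\ attractors of polynomial ODE systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Quadratization rewrites a polynomial system of ordinary differential equations as a system of degree two in more variables. In model reduction and system identification, one would like the result to be of Lorenz type, that is, to consist of constant forcing, linear damping, and a quadratic term that conserves energy. Such a system and all its orthogonal Galerkin projections have bounded forward trajectories.

We prove that every attractor (compact asymptotically stable invariant set) of a polynomial system can be reproduced exactly in this class, provided that the new coordinates may be analytic functions of the old ones. The flow on the whole basin embeds with no error and no change of time, and almost every trajectory of the quadratic system converges exponentially to an embedded one. If the original system admits a coercive polynomial $V$ with $V'\leqslant C-cV$, $c>0$, then its global attractor can be embedded so that every trajectory does. In general, one can neither keep the original variables as coordinates nor replace ``almost every'' by ``every''. The proof gives no bound on the dimension.
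\end{abstract}

\section{Introduction}

The same dynamical process can be described by many systems of ordinary differential equations (ODEs), and some descriptions are much easier to analyze than others. A classical example is \emph{quadratization}: after adjoining suitable monomials to the state, any polynomial system has degree at most two~\cite{Kerner,KP}. The original trajectories then fill an invariant manifold of a larger system. The behavior off this manifold is an artifact of the construction, but it matters as soon as the system is discretized, reduced, or fitted to data.

Consider, for instance, the globally stable equation $x'=-x-x^3$. With $y=x^2$ and any gain $\lambda\geqslant0$, it becomes
\[
x'=-x-xy,\qquad y'=-2y-2y^2-\lambda(y-x^2).
\]
The origin is still stable, but the solutions with $x(0)=0$ and $y(0)<-1-\lambda/2$ blow up. On the other hand, if we do not insist on keeping $x$, the analytic coordinate $z=x/\sqrt{1+x^2}$ gives $z'=-z$. Such linear models exist only for very special dynamics~\cite{KA}, so it is natural to look for a well-behaved class of quadratic ones.

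The standard class was singled out by Lorenz~\cite{Lorenz}: constant forcing, linear damping, and an energy-conserving quadratic term. We call these systems \emph{Lorenz-type}. They have a trapping ball~\cite{SN}, and for this reason the structure is imposed on learned models~\cite{GPB,Kap}. It is also imposed, with or without forcing, on latent dynamics in learned nonlinear coordinates~\cite{GB,SMORE}. This raises the question of which dynamics such models can represent exactly, and whether they can do so without creating spurious attractors.

Cai and Pogudin~\cite{CP} proved that every polynomial system has a quadratization preserving all its linearly stable equilibria. Their tool is the \emph{stabilizer}, a term such as $y-x^2$ above that vanishes on the invariant manifold. They asked about limit cycles, attractors, and Lyapunov functions. Cai and Zardini~\cite{CZ} optimize the stabilizers to enlarge a certified neighborhood of an equilibrium. Control of trajectories off the manifold is also an issue in the degree reduction for homogeneous systems in~\cite{SLL}, and liftings that make the energy of conservative models quadratic are studied in~\cite{SDK}. The closest result to ours is due to Torres de Lizaur~\cite{TdL}. He embedded polynomial flows on spheres and tori exactly into conservative quadratic systems, and arbitrary smooth flows on closed manifolds after a small perturbation. Since those systems conserve the norm, the embedded manifold cannot be attracting.

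This paper has two main results. First, for every attractor of a polynomial system, the flow on its whole basin embeds analytically into a Lorenz-type system, almost all of whose trajectories converge exponentially to embedded ones (Theorem~\ref{thm:main}). No hyperbolicity or structural stability is assumed. Second, if the system has a coercive polynomial $V$ with $V'\leqslant C-cV$, $c>0$, then its global attractor can be realized as the global attractor of a Lorenz-type system (Theorem~\ref{thm:global}). These embeddings are more general than the quadratizations of~\cite{CP}, since the original state is recovered by an analytic map and only approximately by a projection. This cannot be avoided (Example~\ref{ex:keep}).

Section~\ref{sec:prelim} contains the definitions and the classical results that we use. The two theorems are stated and proved in Section~\ref{sec:main}. Section~\ref{sec:cases} gives applications, and Section~\ref{sec:concl} lists what remains open.

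\section{Preliminaries}\label{sec:prelim}

We fix a polynomial system
\begin{equation}\label{eq:ode}
x'=p(x),\qquad x\in\R^n,
\end{equation}
with local flow $\phi_t$. We write $J(\cdot)$ for the Jacobian, $\partial_FV=J(V)F$ for the derivative along a vector field $F$, and $B_\rho$ for the closed Euclidean ball of radius $\rho$ centered at the origin.

\begin{definition}[Attractor]
An \emph{attractor} is a nonempty compact invariant set $A$ that is Lyapunov stable and attracts all points of some neighborhood. Its \emph{basin} is the open set of points whose trajectories converge to $A$. The attractor is \emph{global} if its basin is the whole space.
\end{definition}

\begin{definition}[Lorenz-type system]
A system
\begin{equation}\label{eq:lorenz}
z'=Q(z)=q_0+Lz+q_2(z),\qquad z\in\R^N,
\end{equation}
with $q_0$ constant and $q_2$ homogeneous quadratic is of \emph{Lorenz type} if $L+L^\top$ is negative definite and $z\cdot q_2(z)=0$ for all $z$.
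\end{definition}

For such a system, $\frac12(|z|^2)'=z\cdot Lz+z\cdot q_0$. Hence all its solutions exist for all $t\in\R$ and eventually enter a fixed ball.

\begin{definition}[Lorenz-type embedding]
Let $\Omega$ be the basin of an attractor $A$ of~\eqref{eq:ode}. A \emph{Lorenz-type embedding} on $\Omega$ consists of a Lorenz-type system~\eqref{eq:lorenz} and a real analytic embedding $\Phi\colon\Omega\to\R^N$ such that
\[
J(\Phi)\,p=Q\circ\Phi .
\]
Thus $\Phi(x(t))$ solves~\eqref{eq:lorenz} whenever $x(t)$ solves~\eqref{eq:ode} in $\Omega$.
\end{definition}

\begin{example}[The original variables cannot be kept]\label{ex:keep}
Take any Lorenz-type embedding of $x'=-x-x^3$ on $\Omega=\R$. A nonzero solution $x(t)$ escapes to infinity in finite negative time, while $\Phi(x(t))$ is bounded on bounded time intervals. So no continuous function on $\R^N$ recovers $x$ from $\Phi(x)$ for all $x$. In particular, no quadratization of this equation in the sense of~\cite{CP} is of Lorenz type, even after an affine change of coordinates.
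\end{example}

\begin{definition}[Attractor-preserving embedding]\label{def:pres}
A Lorenz-type embedding \emph{preserves $A$ with rate $\mu>0$} if
\begin{itemize}
\item $\Phi(A)$ is an attractor of~\eqref{eq:lorenz}, and
\item for every solution $z(t)$ in its basin, there is a solution $x\colon[t_0,\infty)\to\Omega$ of~\eqref{eq:ode} with $|z(t)-\Phi(x(t))|=O(\exp(-\mu t))$.
\end{itemize}
The complement of the basin of $\Phi(A)$ in $\R^N$ is a closed set, which we call the \emph{exceptional set}.
\end{definition}

\begin{example}[The exceptional set cannot always be empty]\label{ex:exc}
Let $A=\{-1,1\}$ for $x'=x-x^3$. The basin of $\Phi(A)$ is a disjoint union of two nonempty open sets, so it is not $\R^N$.
\end{example}

We will use the following classical results.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{F:W} \emph{Converse Lyapunov theorem}~\cite{Wilson69}. If $A$ is an attractor of a smooth vector field $F$ with basin $\Omega$, there is a smooth proper function $U\colon\Omega\to[0,\infty)$ with $U^{-1}(0)=A$ and $\partial_FU<0$ outside $A$.
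\item\label{F:P} \emph{Positivstellensatz}~\cite[Section~4.4]{BCR}. If a polynomial $a$ is positive on a real algebraic set $X$, then $s_1a=1+s_2$ on $X$ for some sums of squares of polynomials $s_1,s_2$.
\item\label{F:M} \emph{Cancellation of critical points}~\cite[Theorems~8.1 and~9.1]{Milnor}. Let $\cC$ be a compact connected smooth manifold whose boundary is the disjoint union of nonempty closed manifolds $\Sigma_0$ and $\Sigma_1$. There is a Morse function $U\colon\cC\to[0,1]$ with $U^{-1}(i)=\Sigma_i$ for $i=0,1$, whose critical points are interior and have positive index. If, in addition, $\dim\cC\geqslant6$, the manifolds $\cC,\Sigma_0,\Sigma_1$ are simply connected, and $H_*(\cC,\Sigma_0)=0$, then $U$ can be chosen without critical points (the $h$-cobordism theorem).
\end{enumerate}

\section{Existence of attractor-preserving embeddings}\label{sec:main}

Let $\pi\colon\R^N\to\R^n$ be the projection to the first $n$ coordinates.

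\begin{theorem}\label{thm:main}
Let $A$ be an attractor of a polynomial system~\eqref{eq:ode} with basin $\Omega$. Let $K\subset\Omega$ be compact and $\delta,\mu>0$. Then there is a Lorenz-type embedding $\Phi$ on $\Omega$ such that
\begin{enumerate}[label=(\alph*)]
\item it preserves $A$ with rate $\mu$;
\item its exceptional set has Lebesgue measure zero;
\item $|\pi(\Phi(x))-x|\leqslant\delta$ for all $x\in K$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:global}
Assume that there are constants $c,C>0$ and a polynomial $V$, tending to $+\infty$ as $|x|\to\infty$, such that
\begin{equation}\label{eq:V}
\partial_pV\leqslant C-cV\quad\text{on }\R^n.
\end{equation}
Let $A$ be the global attractor of~\eqref{eq:ode}. Then the embedding in Theorem~\ref{thm:main} can be chosen with empty exceptional set. In particular, $\Phi(A)$ is the global attractor of the Lorenz-type system.
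\end{theorem}

The global attractor in Theorem~\ref{thm:global} exists because large sublevel sets of $V$ are compact and absorb all bounded sets. We prove the two theorems together and refer to them as the \emph{general case} and the \emph{global case}. The construction has five steps:
\begin{itemize}
\item conjugate the flow to a rational one with at most exponential growth in negative time (Proposition~\ref{prop:conj});
\item place this flow on an algebraic set $M$ on which it has the energy balance of a Lorenz-type system (Proposition~\ref{prop:energy});
\item design a smooth ambient flow with the desired global behavior (Proposition~\ref{prop:smooth});
\item approximate it, with no error on $M$, by a polynomial system with energy-conserving nonlinearity (Proposition~\ref{prop:poly});
\item lower the degree to two (Proposition~\ref{prop:tensor}).
\end{itemize}

\subsection{Removing blow-up in negative time}

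\begin{lemma}\label{lem:trap}
There is a polynomial $P\leqslant1$ such that $\{P\geqslant0\}$ is a compact subset of $\Omega$, $P>0$ on $A\cup K$, and $\partial_pP>0$ on $\{P=0\}$.
\end{lemma}

\begin{proof}
Take $U$ from~\ref{F:W} and $c_0>\max_{A\cup K}U$. Let $\widetilde U$ be a smooth function on $\R^n$ that equals $U$ on the compact set $\{U\leqslant c_0+1\}$ and is at least $c_0+1$ elsewhere. Let $B_\varrho$ contain this compact set. Choose a polynomial $V_0$ that is $C^1$-close to $\widetilde U$ on $B_{3\varrho}$, and put $V_1=V_0+(|x|^2/(4\varrho^2))^j$. For large $j$, the polynomial $V_1$ is $C^1$-close to $\widetilde U$ on $B_\varrho$ and exceeds $c_0$ outside $B_\varrho$. Hence $\{V_1\leqslant c_0\}\subset\{U\leqslant c_0+1\}$, and $V_1<c_0$ on $A\cup K$. Moreover, $\{V_1=c_0\}$ lies in a small neighborhood of $\{U=c_0\}$, where $\partial_pV_1<0$. Take $P=(c_0-V_1)/\max(c_0-V_1)$. \qed
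\end{proof}

We define an open set $\Omega_0$, a function $W$ on it, and a real algebraic set $X$ as follows.
\begin{itemize}
\item In the global case, $\Omega_0=X=\R^n$, and $W$ is $V$ plus a constant chosen so that $W\geqslant1$.
\item In the general case, $\Omega_0=\{P>0\}$, $W=1/P$, and
\[
X=\{(\xi,r)\in\R^{n+1}\mid r^2P(\xi)=1\}.
\]
This set consists of two \emph{sheets} $r=\pm\sqrt W$ over $\Omega_0$. The field $p$ lifts to it by $r'=-\frac12r^3\partial_pP$.
\end{itemize}
In both cases, $\Omega_0$ is forward invariant, $W\colon\Omega_0\to[1,\infty)$ is proper, and
\begin{equation}\label{eq:W}
\partial_pW\leqslant C-cW
\end{equation}
for some $c,C>0$. In the general case, this follows from $\partial_pW=-W^2\partial_pP$ and Lemma~\ref{lem:trap}. We write $\hat\xi$ for the coordinates on $X$, that is, $\xi$ or $(\xi,r)$. Functions and vector fields on $\Omega_0$ are identified with their lifts to $X$. A function on a real algebraic set is \emph{regular} if it is a quotient of polynomials whose denominator has no zeros on that set.

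It is classical that a time change by a coboundary gives a conjugate flow~\cite[Section~2.2]{KH}. We use the coboundary of $-\varepsilon\log W$. This function is unbounded and transcendental, but its derivative is rational.

\begin{proposition}\label{prop:conj}
For small $\varepsilon>0$, the vector field
\[
G=\frac{p}{1-\varepsilon\,\partial_pW/W}
\]
has regular components on $X$ and the following properties.
\begin{enumerate}[label=(\roman*)]
\item The function $\gamma=\partial_GW/W$ is bounded, and $\gamma\leqslant-\gamma_0$ outside a compact subset of $\Omega_0$, for some $\gamma_0>0$.
\item $A$ is an attractor of $G$ with basin $\Omega_0$.
\item There is an analytic diffeomorphism $\psi$ of $\Omega$ onto an open subset of $\Omega_0$ such that $J(\psi)p=G\circ\psi$, $\psi(A)=A$, and $|\psi(x)-x|\leqslant\delta$ on $K$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $q=\partial_pW/W$. By~\eqref{eq:W}, $q\leqslant C$ everywhere and $q\leqslant-c/2$ where $W\geqslant2C/c$. Take $\varepsilon\leqslant1/(2C)$, so that $1-\varepsilon q\geqslant1/2$ and $G$ is regular. The expression $\gamma=q/(1-\varepsilon q)$ is increasing in $q$ and lies in $(-1/\varepsilon,2C]$, which gives~(i). The field $G$ is a positive multiple of $p$, and forward orbits in $\Omega_0$ are precompact in $\Omega_0$ by~\eqref{eq:W}. This gives~(ii).

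For $x\in\Omega$, the set of $s$ such that $\phi_s(x)$ is defined and lies in $\Omega_0$ is a nonempty interval $(s_-,\infty)$. On it, the function
\[
\Theta(x,s)=s-\varepsilon\log W(\phi_s(x))
\]
has $s$-derivative $1-\varepsilon q\geqslant1/2$, so it tends to $+\infty$ as $s\to\infty$. It tends to $-\infty$ as $s\to s_-$. This is clear if $s_-=-\infty$; otherwise $\phi_s(x)$ leaves every compact subset of $\Omega_0$, so $W\to\infty$. Hence $\Theta(x,\cdot)$ has a unique root $\tau(x)$, which is analytic by the implicit function theorem. Set $\psi(x)=\phi_{\tau(x)}(x)$.

We have $\psi(\phi_t(x))=\phi_{s(t)}(x)$, where $\Theta(x,s(t))=t$. Differentiating at $t=0$ gives $J(\psi)p=G\circ\psi$. If $\xi=\psi(x)$, then $\tau(x)=\varepsilon\log W(\xi)$, so
\begin{equation}\label{eq:decode}
x=\phi_{-\varepsilon\log W(\xi)}(\xi).
\end{equation}
Thus $\psi$ has an analytic left inverse defined on an open set, and so it is a diffeomorphism onto an open set. Invariance gives $\psi(A)\subset A$, and~\eqref{eq:decode} provides a preimage in $A$ for each $\xi\in A$. Finally, $0\leqslant\tau(x)\leqslant2\varepsilon\log W(x)$ on $K$, so $\psi$ tends to the identity uniformly on $K$ as $\varepsilon\to0$. \qed
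\end{proof}

We fix $\varepsilon$. Let $\widehat G$ be a compactly supported smooth field on $\R^n$ equal to $G$ near $A$, let $\ell$ be its Lipschitz constant, and set
\begin{equation}\label{eq:lambda}
\lambda=\ell+\mu+2.
\end{equation}

\subsection{Making the energy balance quadratic}

\begin{lemma}\label{lem:reg}
Let $X$ be any real algebraic set, with coordinates $\hat\xi$.
\begin{enumerate}[label=(\alph*)]
\item Every positive regular function on $X$ equals $|\alpha|^2$ for a vector $\alpha$ of regular functions.
\item For every finite set of regular functions, there are a polynomial $s\geqslant1$ and a vector $\sigma$ of regular functions with $|\sigma|=1$ such that the ring $\R[\hat\xi,1/s]$ of functions on $X$ contains this set and equals $\R[\hat\xi,\sigma]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $a/b>0$, then~\ref{F:P} gives $s_1ab=1+s_2$. So $s_1$ has no zeros on $X$, and $a/b=s_1(1+s_2)/(s_1b)^2$.

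(b) Let $b$ be a common denominator. By~\ref{F:P}, $s_1b^2=1+|u|^2$ on $X$ for a polynomial vector $u$. Put $s=1+|u|^2$ and $\sigma=(2u,\,1-|u|^2)/s$. Then $1/b=s_1b/s$, $|\sigma|=1$, and the last component of $\sigma$ is $2/s-1$. \qed
\end{proof}

Part~(b) lets us adjoin denominators while changing the energy only by a constant.

\begin{proposition}\label{prop:energy}
There are an integer $m\geqslant\max(6,n+2)$, a proper regular map $\zeta\colon X\to\R^m$ whose first components are $\hat\xi$, a diagonal matrix $D\succeq\lambda I$, a vector $f\in\R^m$, and a polynomial vector field $H$ on $\R^m$ such that $\partial_G\zeta=H\circ\zeta$ and
\begin{equation}\label{eq:energy}
Y\cdot\bigl(H(Y)+DY-f\bigr)=0\quad\text{for all }Y\in M:=\zeta(X).
\end{equation}
Moreover, $M$ is the zero set of a polynomial map $h\colon\R^m\to\R^{m-n}$ that is a submersion at the points of $M$.
\end{proposition}

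\begin{proof}
Choose an integer $k$ such that $k\gamma_0/2>\lambda$ and $|\hat\xi|^2=o(W^k)$ at infinity on $X$. In the general case, the second condition holds for $k\geqslant2$, since $\xi$ is bounded and $r^2=W$. In the global case, the minimum of $W$ on a sphere is a semialgebraic function of the radius that tends to infinity, so it eventually exceeds a positive power of the radius.

Let $\Lambda=\lambda+\frac k2\sup|\gamma|$. For a constant $E_0$, define
\[
E_1=E_0+\frac{\Lambda+k\gamma/2}{\Lambda-\lambda}\,W^k,\qquad
E_2=E_0-\frac{\lambda+k\gamma/2}{\Lambda-\lambda}\,W^k .
\]
These regular functions satisfy
\begin{equation}\label{eq:E}
E_1+E_2=2E_0+W^k,\qquad \lambda E_1+\Lambda E_2=(\lambda+\Lambda)E_0-\tfrac12\partial_G(W^k).
\end{equation}
Both $E_1-E_0-|\hat\xi|^2$ and $E_2-E_0$ are independent of $E_0$ and positive outside a compact set. So, for large $E_0$, Lemma~\ref{lem:reg}(a) gives regular vectors $\alpha,\beta$ with
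\[
|\alpha|^2=E_1-|\hat\xi|^2-2,\qquad|\beta|^2=E_2 .
\]
Apply Lemma~\ref{lem:reg}(b) to the components of $\alpha$, $\beta$, and $G$, and set
\[
\zeta=(\hat\xi,\,1,\,\sigma,\,\alpha,\,\beta),
\]
padding $\beta$ with zeros to make $m$ large enough. Let $D$ be $\Lambda$ on the block $\beta$ and $\lambda$ elsewhere. Let $f$ be $(\lambda+\Lambda)E_0$ in the position of the constant $1$ and zero elsewhere. By~\eqref{eq:E}, the function $|\zeta|^2=2E_0+W^k$ is proper, and
\[
\zeta\cdot\partial_G\zeta=f\cdot\zeta-\zeta\cdot D\zeta .
\]
The components of $\zeta$ generate the ring $\R[\hat\xi,1/s]$, which is closed under $\partial_G$. Hence $\partial_G\zeta=H\circ\zeta$ for a polynomial $H$, and~\eqref{eq:energy} follows.

Each component $\zeta_i$ after $\hat\xi$ has the form $a_i(\hat\xi)/s(\hat\xi)^j$ with $a_i$ polynomial. Let $h$ consist of the polynomials $s^jY_i-a_i$, preceded by $r^2P-1$ in the general case. Its zero set is $M$. On $M$, its Jacobian with respect to the last $m-n$ variables is triangular with nonzero diagonal. \qed
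\end{proof}

\subsection{A smooth model of the global dynamics}

Write $Y=(\xi,y)\in\R^n\times\R^{m-n}$. In the general case, $M$ is the union of two graphs $y=g_\pm(\xi)$ over $\Omega_0$. In the global case, it is a single graph $y=g_+(\xi)$. Put
\[
\zeta_\pm(\xi)=(\xi,g_\pm(\xi)),\qquad e_\pm=y-g_\pm(\xi),\qquad \rho=|f|/\lambda+1.
\]
The second sheet carries a second copy of $A$, which we must make unstable. Everything indexed by a minus sign is absent in the global case.

Let $U_0\colon\Omega_0\to[0,\infty)$ be a Lyapunov function for $G$ given by~\ref{F:W}. Since $\zeta$ is proper, there is $c_1>0$ such that $|\zeta_\pm(\xi)|\leqslant\rho$ implies $U_0(\xi)<c_1$. With $\kappa=4(c_1+2)$, define the compact sets
\[
\cN_\pm=\{(\xi,y)\mid\xi\in\Omega_0,\ U_0(\xi)+\kappa|e_\pm|^2\leqslant c_1+2\}.
\]
We have $|e_\pm|\leqslant1/2$ on $\cN_\pm$. In the general case, $|r|\geqslant1$ on $M$, so these sets are disjoint and each meets only its own sheet.

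\begin{definition}[Unstable block]
A compact set $O\subset\R^m$ is an \emph{unstable block} of a vector field if, in some smooth coordinates $(a,b)$ on a neighborhood of $O$ with $\dim b\geqslant1$, the field has on $O$ the form
\[
a'=F_O(a),\qquad b'=\nu b,
\]
where $\nu\geqslant2$ and $F_O$ is $(\nu-1)$-Lipschitz on the $a$-projection of $O$.
\end{definition}

\begin{proposition}\label{prop:smooth}
There are a smooth vector field $F$ on $\R^m$ and a finite family of its unstable blocks, empty in the global case, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Near $\cN_+$, the field $F$ is given by $\xi'=G(\xi)$, $e_+'=-\lambda e_+$.
\item $F=H$ on a neighborhood in $M$ of $M\cap(B_\rho\cup\cN_+)$, and $F=-DY+f$ outside a compact set.
\item For every $\rho_1$, there is $\eta_0>0$ such that every $C^1$ curve $Y\colon[t_0,\infty)\to B_{\rho_1}$ with $|Y'-F(Y)|\leqslant\eta_0$ eventually stays in $\cN_+$ or in one of the blocks.
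\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The field near $\cN_\pm$ and near infinity.} Near $\cN_+$, define $F$ by~(i). It strictly decreases $U_0+\kappa|e_+|^2$ outside $\zeta_+(A)$. So $\partial\cN_+$ is smooth and $F$ points strictly inward there.

Let $\theta\colon\R\to[-1,1]$ be smooth, equal to $1$ on $[0,c_1]$ and to $-1$ on $[c_1+1,\infty)$. Near $\cN_-$, define $F$ by
\[
\xi'=\theta(U_0(\xi))\,G(\xi),\qquad e_-'=\nu e_- .
\]
The derivative of $U_0+\kappa|e_-|^2$ is $\theta(U_0)\,\partial_GU_0+2\nu\kappa|e_-|^2$. At a point of $\partial\cN_-$, either $U_0\geqslant c_1+1$, and then the first term is positive, or $\kappa|e_-|^2\geqslant1$. So, for large $\nu$, the boundary $\partial\cN_-$ is smooth, $F$ points strictly outward there, and $\cN_-$ is an unstable block.

Take $\rho_0>\rho$ with $\cN_\pm\subset\operatorname{int}B_{\rho_0}$. Near $\{|Y|\geqslant\rho_0\}$, set $F=-DY+f$, so that $Y\cdot F<0$ there. Properties (i) and~(ii) now hold for any extension of $F$.

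\emph{The field in between.} Let
\[
\cC=B_{\rho_0}\setminus\operatorname{int}(\cN_+\cup\cN_-),\qquad\Sigma_0=\partial\cN_+,\qquad\Sigma_1=\partial\cN_-\cup\partial B_{\rho_0}.
\]
For fixed $\xi$, the slices of $\cN_\pm$ are disjoint balls, possibly degenerate or empty, in a space of dimension $m-n\geqslant2$. So every interior point of $\cC$ can be joined within $\cC$ to the sphere $\partial B_{\rho_0}$, and $\cC$ is connected. Let $U$ be a Morse function given by~\ref{F:M}.

In the global case, $U$ can be chosen without critical points, by an argument going back to Wilson~\cite{Wilson67}. Indeed, $U_1=U_0+\kappa|e_+|^2$ is then proper on $\R^m$ and has no critical points outside $\zeta_+(A)$. Hence $\{U_1\geqslant c_1+2\}\cong\Sigma_0\times[c_1+2,\infty)$, with $U_1$ as the second coordinate. This set also deformation retracts radially onto $\cC$, so the inclusion $\Sigma_0\subset\cC$ is a homotopy equivalence. For large $c_2$, we have
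\[
\{U_1\geqslant c_2\}\subset\{|Y|\geqslant\rho_0\}\subset\{U_1\geqslant c_1+2\}.
\]
The composite inclusion is a homotopy equivalence, and the middle set is simply connected. So $\cC$ and $\Sigma_0$ are simply connected, as is the sphere $\Sigma_1$, and the second part of~\ref{F:M} applies.

Near the $j$-th critical point, choose Morse coordinates in which $U=\upsilon_j+|a|^2-|b|^2$. Here $\dim b\geqslant1$. Set $a'=-a$, $b'=2b$ there. Small disjoint closed coordinate balls $O_j\subset\operatorname{int}\cC$ around the critical points are then unstable blocks. The fields prescribed near $\partial\cC$ strictly decrease $U$, and so do those prescribed near the $O_j$, except at the critical points. Gluing them to $-\nabla U$ by a partition of unity, we obtain $F$ with $\partial_FU<0$ at all noncritical points of $\cC$. Our family of blocks consists of $\cN_-$ and the $O_j$.

\emph{Proof of (iii).} For small $\eta_0$, the curve enters $B_{\rho_0}$ and stays there. It crosses $\partial\cN_+$ only inward and $\partial\cN_-$ only outward. So it suffices to treat a curve that stays in $\cC$.

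There is $\delta_0>0$ such that, for all small $\eta_0$, every passage across the shell between the concentric ball of half the radius of $O_j$ and $\partial O_j$ lowers $U$ by at least $\delta_0$. Choose $0<\delta_1<\delta_0/2$ so that none of the levels $\upsilon_j-\delta_1$ is critical. Inside the half-radius balls, choose concentric closed balls $O_j'$ so small that $|U-\upsilon_j|<\delta_1$ on $O_j'$ and no $O_i'$ meets any of these levels. Decrease $\eta_0$ so that $U$ decreases at a uniform rate along the curve outside $\bigcup O_j'$. The levels $\upsilon_j-\delta_1$ can then be crossed only downward.

Since $U$ is bounded, the curve visits some $O_j'$ at arbitrarily large times. If it left $O_j$ after such a visit, $U$ would drop below $\upsilon_j+\delta_1-\delta_0<\upsilon_j-\delta_1$, and the curve could never return to $O_j'$. So it eventually stays in $O_j$. \qed
\end{proof}

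\subsection{Energy-conserving stabilizers}

As in~\cite{CP}, we may add multiples of $h$ to the equations without changing the dynamics on $M$. Such terms do work on the system. We charge this work to one additional variable $w$, held near a large value $R$, in the manner of the energy-exchanging quadratic gates of Tao~\cite{Tao16}. For a polynomial map $T\colon\R^{m+1}\to\R^m$, consider
\begin{equation}\label{eq:res}
Y'=-DY+f+\frac wR\,T(Y,w),\qquad w'=\lambda(R-w)-\frac1R\,Y\cdot T(Y,w).
\end{equation}
With $Z=(Y,w)$, $\widehat D=\operatorname{diag}(D,\lambda)$, and $\hat f=(f,\lambda R)$, this reads
\begin{equation}\label{eq:skew}
Z'=\hat f-\widehat DZ+S(Z)Z,\qquad S=\frac1R\begin{pmatrix}0&T\\-T^\top&0\end{pmatrix}=-S^\top.
\end{equation}
Put $v=w-R$, and define $\Pi=(\Pi_1,\Pi_2)$ by writing~\eqref{eq:res} as
\[
Y'=F(Y)+\Pi_1,\qquad v'=-\lambda v+\Pi_2 .
\]
The smooth map $T_F=F+DY-f$ has compact support. Hence the constants
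\[
C_0=1+\sup|Y\cdot T_F(Y)|,\qquad\rho_1=\bigl(\rho^2+2(C_0+1)/\lambda\bigr)^{1/2}
\]
are finite and do not depend on $R$. Define the convex sets
\[
\cB=\{|Z|^2\leqslant R^2+\rho^2\},\qquad\cD=\{Z\in\cB\mid|Y|\leqslant\rho_1,\ |v|\leqslant1\}.
\]
The ball $\cB$ will be absorbing. However large $R$ is, it meets the hyperplane $v=0$ only over $B_\rho$. This is why $F$ has to agree with $H$ only on a bounded part of $M$.

\begin{proposition}\label{prop:poly}
For every $\eta>0$, there are $R\geqslant(C_0+1)/\lambda$ and a polynomial map $T$ such that
\begin{enumerate}[label=(\roman*)]
\item for all $Y\in M$ and $v=0$, the right-hand side of~\eqref{eq:res} equals $(H(Y),0)$;
\item $|\Pi|\leqslant\eta(|e_+|+|v|)$ for $Y\in\cN_+$ and $|v|\leqslant1$;
\item on $\cD$, the map $\Pi$ is $\eta$-Lipschitz and $|\Pi|\leqslant\eta$;
\item $|Y\cdot T|\leqslant C_0$ on $\cB$.
\end{enumerate}
\end{proposition}

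\begin{proof}
We have
\[
\Pi=\bigl(T-T_F+vT/R,\ -Y\cdot T/R\bigr).
\]
Suppose first that $T=T_F$. Then $\Pi$ is $1/R$ times a fixed smooth function of $(Y,v)$. By~\eqref{eq:energy} and Proposition~\ref{prop:smooth}(ii), this function vanishes when $Y\in\cN_+$, $e_+=0$, and $v=0$. So we can fix $R\geqslant(C_0+1)/\lambda$ such that, for $T=T_F$, (ii) and~(iii) hold with $\eta/2$ in place of $\eta$. Also, (iv) holds with $C_0-1$ in place of $C_0$.

Let $T_H=H+DY-f$, and let $\mathcal K$ be the compact set $\cB\cup\{Y\in\cN_+,\ |v|\leqslant1\}$. Regard $\hat h=(h,v)$ as a column vector. We claim that $T_F-T_H=\Gamma\hat h$ near $\mathcal K$ for a smooth matrix function $\Gamma$ on $\R^{m+1}$. By a partition of unity, it is enough to check this near each point of $\mathcal K$. Where $\hat h\neq0$, take $\Gamma=(T_F-T_H)\hat h^\top/|\hat h|^2$. At a zero of $\hat h$ in $\mathcal K$, we have $Y\in M\cap(B_\rho\cup\cN_+)$. Near such a point, $\hat h$ is a submersion and $T_F-T_H=F-H$ vanishes on its zero set, so Hadamard's lemma applies.

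Now set $T=T_H+\widetilde\Gamma\hat h$, where $\widetilde\Gamma$ is a polynomial matrix that is $C^1$-close to $\Gamma$ on a ball containing $\mathcal K$. Property~(i) follows from~\eqref{eq:energy}, whatever $\widetilde\Gamma$ is. Near $\mathcal K$, we have $T-T_F=(\widetilde\Gamma-\Gamma)\hat h$, and $|h|\leqslant\mathrm{const}\cdot|e_+|$ on $\cN_+$. Since $\cD$ is convex, (ii)--(iv) hold once the approximation is close enough. \qed
\end{proof}

\subsection{Lowering the degree}

Torres de Lizaur~\cite{TdL} obtains conservative quadratic systems from the action of rotations on polynomials of bounded degree. We use the same idea with tensor powers. In the presence of damping, the lifted manifold is then globally attracting without any further stabilizers.

\begin{proposition}\label{prop:tensor}
Let $S$ be any polynomial skew-symmetric matrix in~\eqref{eq:skew}. There are a Lorenz-type system on some $\R^N$ and a polynomial map $\Psi\colon\R^{m+1}\to\R^N$ of the form $\Psi(Z)=(Z,\ldots)$ with the following property. If $Z$ denotes the first $m+1$ components of $z$ and $\Delta=z-\Psi(Z)$, then the system reads
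\begin{equation}\label{eq:full}
Z'=\hat f-\widehat DZ+\bigl(S(Z)+\widetilde S(\Delta)\bigr)Z,\qquad\Delta'=\bigl(L_0+\Xi(z)\bigr)\Delta .
\end{equation}
Here $\widetilde S$ is linear, $\Xi$ is affine, both take skew-symmetric values, and $L_0$ is a constant matrix with $z\cdot L_0z\leqslant-(\lambda-1)|z|^2$.
\end{proposition}

\begin{proof}
Write $S(Z)=S_0+\sum_{k=1}^dS_k(Z^{\otimes k})$, where $d\geqslant1$, $S_0$ is skew-symmetric, and the $S_k$ are linear maps with skew-symmetric values. Introduce variables $u_k\in(\R^{m+1})^{\otimes k}$ for $1\leqslant k\leqslant d$, and put $u_0=1$ and $\mathcal S(u)=S_0+\sum_kS_k(u_k)$. For a matrix $E$, let $E^{[k]}$ be the sum of the $k$ operators that apply $E$ to one tensor factor. It is skew-symmetric if $E$ is, and $\widehat D^{[k]}\succeq k\lambda I$. Let $\hat f^{[k]}$ be the sum of the $k$ operators that insert $\hat f$ into a tensor of order $k-1$. Consider the system
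\begin{equation}\label{eq:tensor}
u_k'=\bigl(\mathcal S(u)-\widehat D\bigr)^{[k]}u_k+\hat f^{[k]}u_{k-1},\qquad1\leqslant k\leqslant d .
\end{equation}
In the variables $z_k=\omega^{k-1}u_k$, it has the form $z'=q_0+(L_0+\Xi(z))z$. Here $\Xi$ is block diagonal with blocks $\mathcal S(u)^{[k]}$, and $L_0$ has diagonal blocks $-\widehat D^{[k]}$ and subdiagonal blocks $\omega\hat f^{[k]}$. For small $\omega>0$, the stated bound on $L_0$ holds, so the system is of Lorenz type.

Put $\Psi(Z)=(\omega^{k-1}Z^{\otimes k})_{k=1}^d$. Along any solution, $Z=u_1$ satisfies $Z'=(\mathcal S(u)-\widehat D)Z+\hat f$. By the Leibniz rule, the tensors $Z^{\otimes k}$ satisfy the same linear equations~\eqref{eq:tensor} as the $u_k$, with the same time-dependent coefficient $\mathcal S(u(t))$. Subtracting gives the equation for $\Delta$. Finally, $\mathcal S(u)-S(Z)=\sum_k\omega^{1-k}S_k(\Delta_k)$ is linear in $\Delta$. \qed
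\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:global}}

Let $\eta_0$ be given by Proposition~\ref{prop:smooth}(iii) for the radius $\rho_1$ defined above. Take $0<\eta\leqslant\eta_0/2$. In Steps~1 and~4 we require $\eta$ to be small in terms of $g_+$, $\cN_+$, and the block coordinates, all of which are fixed before $R$ and $T$. Apply Propositions~\ref{prop:poly} and~\ref{prop:tensor}, and define
\[
\Phi(x)=\Psi\bigl(\zeta_+(\psi(x)),\,R\bigr).
\]
Since $\pi\circ\Phi=\psi$, this is an analytic embedding satisfying Theorem~\ref{thm:main}(c). It sends solutions to solutions by Propositions~\ref{prop:conj}(iii), \ref{prop:energy}, \ref{prop:poly}(i), and~\ref{prop:tensor}. Differential inequalities for norms below hold for almost all $t$. By~\eqref{eq:full}, every solution satisfies
\begin{equation}\label{eq:Delta}
|\Delta|'\leqslant-(\lambda-1)|\Delta| .
\end{equation}

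\paragraph{Step 1: $\Phi(A)$ is an attractor.}
Suppose that $Y\in\cN_+$ and $|v|\leqslant1$. There the equation for $Z$ differs from
\[
\xi'=G(\xi),\qquad e_+'=-\lambda e_+,\qquad v'=-\lambda v
\]
by the vector $\Pi+\widetilde S(\Delta)Z$, expressed in the coordinates $(\xi,e_+,v)$. If $\eta$ is small in terms of $\max_{\cN_+}\|J(g_+)\|$, then Proposition~\ref{prop:poly}(ii) gives a constant $C_1\geqslant1$ with
\[
(|e_+|+|v|)'\leqslant-(\lambda-1)(|e_+|+|v|)+C_1|\Delta| .
\]
Together with~\eqref{eq:Delta}, this shows that $d_\perp=|e_+|+|v|+C_1|\Delta|$ satisfies
\begin{equation}\label{eq:decay}
d_\perp'\leqslant-(\lambda-2)\,d_\perp,\qquad|\xi'-G(\xi)|\leqslant\mathrm{const}\cdot d_\perp .
\end{equation}
For each small $\delta_2>0$, the function $\partial_GU_0$ is bounded above by a negative constant on $\{\delta_2\leqslant U_0\leqslant c_1+2\}$. Hence $\{U_0(\xi)\leqslant\delta_2,\ d_\perp\leqslant\delta_3\}$ is forward invariant when $\delta_3$ is small enough in terms of $\delta_2$. These sets form a basis of neighborhoods of $\Phi(A)$, so $\Phi(A)$ is Lyapunov stable. By the same bounds, every solution that eventually stays in $\{Y\in\cN_+,\ |v|\leqslant1\}$ has $d_\perp\to0$ and $U_0(\xi)\to0$. Thus $\Phi(A)$ is an attractor, and all such solutions lie in its basin.

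\paragraph{Step 2: convergence to embedded trajectories.}
Let $z(t)$ lie in the basin. For large $t$, the point $\xi(t)$ is close to $A$, and $\xi'-\widehat G(\xi)=O(\exp(-(\lambda-2)t))$ by~\eqref{eq:decay}. Consider the space of continuous functions $\chi\colon[t_0,\infty)\to\R^n$ with finite norm $\sup_t\exp((\lambda-2)t)|\chi(t)|$. The operator
\[
\chi\longmapsto-\int_t^\infty\Bigl(\widehat G\bigl(\xi(s)+\chi(s)\bigr)-\xi'(s)\Bigr)\,ds
\]
maps this space to itself, and its Lipschitz constant is at most $\ell/(\lambda-2)<1$ by~\eqref{eq:lambda}. If $\chi$ is its fixed point, then $\bar\xi=\xi+\chi$ solves $\bar\xi'=\widehat G(\bar\xi)$ and tends to $A$. For large $t$, it lies in $\psi(\Omega)$ and in the region where $\widehat G=G$. So $\bar\xi(t)=\psi(x(t))$ for a solution $x(t)$ of~\eqref{eq:ode}. Then
\[
|z(t)-\Phi(x(t))|=O(d_\perp+|\chi|)=O(\exp(-\mu t)),
\]
which proves Theorem~\ref{thm:main}(a).

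\paragraph{Step 3: the fate of an arbitrary solution.}
By skew-symmetry in~\eqref{eq:full}, we have $|Z|'\leqslant|\hat f|-\lambda|Z|$. Since $|\hat f|^2/\lambda^2<R^2+\rho^2$, the point $Z(t)$ eventually stays in $\cB$. Proposition~\ref{prop:poly}(iv) and~\eqref{eq:Delta} then give $|v'+\lambda v|\leqslant C_0/R+o(1)$. So eventually $|v|\leqslant(C_0+1)/(\lambda R)\leqslant1$, and
\[
|Y|^2\leqslant\rho^2+R^2-(R+v)^2\leqslant\rho^2+2R|v|\leqslant\rho_1^2 .
\]
Thus $Z(t)$ eventually stays in $\cD$, and $|Y'-F(Y)|\leqslant\eta+o(1)\leqslant\eta_0$ for large $t$. By Proposition~\ref{prop:smooth}(iii) and Step~1, either the solution lies in the basin of $\Phi(A)$, or $Y(t)$ eventually stays in one of the unstable blocks. In the global case there are no blocks, so Theorem~\ref{thm:global} is proved.

\paragraph{Step 4: the exceptional set has measure zero.}
Fix a block $O$ with coordinates $(a,b)$. For $\iota>0$, let $\mathcal E_O$ be the closed set of points whose forward trajectories stay in the compact set
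\[
\{Z\in\cD,\ Y\in O,\ |\Delta|\leqslant\iota\}.
\]
Take two such trajectories, and denote by $[\,\cdot\,]$ the difference between the values of a quantity on them. For a constant $C_2\geqslant1$, put
\[
d_a=|[a]|+|[v]|+C_2|[\Delta]|,\qquad d_b=|[b]| .
\]
The unperturbed equations are $a'=F_O(a)$, $b'=\nu b$, $v'=-\lambda v$. Three further terms enter the estimates for $d_a$ and $d_b$.
\begin{itemize}
\item By Proposition~\ref{prop:poly}(iii), the term $\Pi$ contributes at most $C_O\eta(d_a+d_b)$, where $C_O$ depends only on the block and its coordinates.
\item The bilinear term $\widetilde S(\Delta)Z$ contributes at most $C_3(1/C_2+\iota)(d_a+d_b)$.
\item By the equation for $\Delta$ in~\eqref{eq:full}, we have $|[\Delta]|'\leqslant\iota\,\|[\Xi(z)]\|\leqslant C_3\iota(d_a+d_b)$.
\end{itemize}
Here $C_3$ does not depend on $C_2$ or $\iota$. Having chosen $\eta$ small, we take $C_2$ large and then $\iota$ small to obtain
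\[
d_b'\geqslant\nu d_b-\tfrac18(d_a+d_b),\qquad d_a'\leqslant(\nu-1)d_a+\tfrac18(d_a+d_b).
\]
It follows that $(d_b-d_a)'\geqslant(\nu-\frac12)(d_b-d_a)$. Since $d_b$ is bounded, we must have $d_b\leqslant d_a$ at $t=0$. So, for each value of $(a,v,\Delta)$, at most one value of $b$ gives a point of $\mathcal E_O$. As $\dim b\geqslant1$, Fubini's theorem shows that $\mathcal E_O$ has measure zero.

By Step~3 and~\eqref{eq:Delta}, every point of the exceptional set reaches one of the finitely many sets $\mathcal E_O$ at some integer time. The flow of a Lorenz-type system consists of diffeomorphisms of $\R^N$. Hence the exceptional set lies in a countable union of null sets, which proves Theorem~\ref{thm:main}(b). \qed

\begin{remark}
The embedding also preserves dissipativity in the sense of~\cite{CP}. Any equilibrium $x^*\in\Omega$ lies in $A$, and the Jacobian of $Q$ at $\Phi(x^*)$ is block triangular in the coordinates $(\xi;e_+,v,\Delta)$. The first diagonal block is conjugate to $J(p)|_{x^*}$. By~\eqref{eq:decay}, the eigenvalues of the second have real part at most $-\mu$.
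\end{remark}

\section{Case studies}\label{sec:cases}

\subsection{Application to model reduction}

If a matrix $E$ has orthonormal columns, then the Galerkin projection $\hat z'=E^\top Q(E\hat z)$ of a Lorenz-type system is again of Lorenz type. So, on the basin of any attractor of a polynomial system, Theorem~\ref{thm:main} provides an exact quadratic model all of whose orthogonal Galerkin projections have a trapping ball. In the language of~\cite{GB}, the encoder is $\Phi$ and the decoder is~\eqref{eq:decode} with $\xi=\pi(z)$. Thus, when the latent dimension is unrestricted and constant forcing is allowed, the stability constraints exclude no attractor of a polynomial system. This includes limit cycles and non-hyperbolic chaotic attractors. We make no claim about the accuracy of the projections.

\subsection{Bistability and coupled Duffing oscillators}

Two examples from~\cite{CP} satisfy~\eqref{eq:V}. The first is the reaction network $x'=k_1x^2-k_2x^3-k_3x$ with $k_i>0$ and $k_1^2>4k_2k_3$, for which we take $V=x^2$. Theorem~\ref{thm:global} embeds it into a Lorenz-type system that has exactly three equilibria, and every solution of which converges to one of them. By the argument of Example~\ref{ex:keep}, no quadratization that keeps $x$ is of Lorenz type.

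The second is the ensemble $x''=Ex-(Ex)^3-bx'$, where the cube is componentwise, $E$ is symmetric positive definite, and $b>0$. With $u=Ex$ and $y=x'$, the polynomial
\[
V=\tfrac12y^\top Ey+\sum_i\bigl(\tfrac14u_i^4-\tfrac12u_i^2\bigr)+\tfrac b2x^\top Ey+\tfrac{b^2}4x^\top Ex
\]
is coercive and satisfies $V'=-\frac b2\bigl(y^\top Ey+\sum_i(u_i^4-u_i^2)\bigr)$, which implies~\eqref{eq:V}. So the whole global attractor, including the unstable equilibria and the connecting orbits, is realized as the global attractor of a Lorenz-type system.

\subsection{Attractors in the Euler equations}

Building on work of Tao~\cite{Tao18}, Torres de Lizaur proved the following~\cite[Theorem~1.3]{TdL}. For every polynomial vector field tangent to a sphere, there is a smooth embedding of the sphere into a finite-dimensional space of divergence-free fields on a compact Riemannian manifold that sends trajectories to solutions of the incompressible Euler equations. He obtained geometric Lorenz attractors in this way by approximation. Proposition~\ref{prop:conj} makes approximation unnecessary for polynomial systems.

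\begin{corollary}
The flow on the basin of any attractor of a polynomial system embeds smoothly, with no change of time, into the incompressible Euler equations on some compact Riemannian manifold. In particular, this holds for the classical Lorenz system on all of $\R^3$.
\end{corollary}

\begin{proof}
In the general case of Proposition~\ref{prop:conj}, we have $G=Pp/(P+\varepsilon\partial_pP)$, and the denominator is positive on $\{P\geqslant0\}$. So $G$ lifts to a regular field on the compact algebraic set $X'=\{r^2=P(\xi)\}$, with $r'=\frac12r\,\partial_pP/(P+\varepsilon\partial_pP)$. By Lemma~\ref{lem:reg}(a), there is a regular vector $\alpha$ such that $|\xi|^2+r^2+|\alpha|^2$ is constant on $X'$. Apply Lemma~\ref{lem:reg}(b) to the components of $\alpha$ and $G$, and put $\zeta=(\xi,r,\alpha,\sigma)$. Then $|\zeta|$ is a constant $R_0>0$, and $\partial_G\zeta=H\circ\zeta$ for a polynomial $H$, as in Proposition~\ref{prop:energy}. The polynomial field $H-(Y\cdot H)Y/R_0^2$ is tangent to the sphere of radius $R_0$ and equals $H$ on $\zeta(X')$. It remains to compose $\psi$, the lift $r=\sqrt P$, the map $\zeta$, and the embedding of~\cite{TdL}. \qed
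\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that, up to analytic embedding, every attractor of a polynomial ODE system is an attractor of a Lorenz-type system with a basin of full measure. Under the polynomial Lyapunov condition~\eqref{eq:V}, the global attractor is reproduced with no exceptional trajectories. The main ingredients are a transcendental conjugacy that keeps the vector field rational, and stabilizers that conserve energy.

Several questions remain open. The proof uses the Positivstellensatz, Morse theory, and polynomial approximation, and it yields neither a practical algorithm nor a bound on $N$. We do not know whether condition~\eqref{eq:V} in Theorem~\ref{thm:global} can be replaced by the mere existence of a global attractor. It would also be useful to treat systems with inputs and non-polynomial right-hand sides.

\end{document}
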